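\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\UU}{\mathbb U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\varepsilon}
\newcommand{\hW}{\widehat W}
\newcommand{\hS}{\widehat S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{essinf}

\begin{document}
\title{\bf A Necessary and Sufficient Verification Theorem for Stochastic Control Problems of Reflected FBSDEs with Lipschitz Coefficients}
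\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the optimal controls of reflected forward-backward stochastic differential equations in $\R^n$ through the viscosity solution of the Hamilton-Jacobi-Bellman equation with obstacle. The control set is compact, and the coefficients are continuous, and Lipschitz in the state variables. The diffusion may be degenerate and controlled, and no extra regularity of the solution is assumed. Inserting a control into the equation leaves a nonnegative measure. We prove that the control is optimal if and only if, almost surely, the distance to the trajectory raised to the power $-\gamma$ is integrable for this measure near the trajectory, up to the first contact with the obstacle. Every $\gamma\in[n,n+1)$ may be used, and this range is sharp. A two-sided estimate of the optimality gap is also obtained. If the solution is locally Lipschitz in time and locally semiconcave in space, or if the diffusion is uncontrolled, the criterion becomes a pointwise condition on feedback laws. An example shows that in general no pointwise condition can characterize optimality.
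\end{abstract}

\section{Introduction}

Dynamic programming attaches to an optimal control problem a Hamilton-Jacobi-Bellman (HJB, for short) equation which is solved by the value function; see Yong, Zhou \cite{YZ}. When the cost is given by a reflected backward stochastic differential equation (BSDE, for short) in the sense of El Karoui et al.\ \cite{EKPPQ}, the HJB equation has an obstacle, and the value function is its unique viscosity solution \cite{BL,WY}. A verification theorem works in the opposite direction: it uses the solution to decide whether a given control is optimal.

For a smooth solution, the test is that the control minimize the Hamiltonian. This test persists for suitable $C^{0,1}$ solutions when the diffusion is uncontrolled (Gozzi, Russo \cite{GR}), and for Sobolev solutions of nondegenerate equations (de Feo \cite{dF}). For viscosity solutions, Zhou et al.\ \cite{ZYL} replaced derivatives by superdifferentials. The corrected form of their theorem, due to Gozzi et al.\ \cite{GSZ}, is a sufficient condition which requires semiconcavity in space and a Lipschitz condition in time. It was carried over to recursive costs by Zhang \cite{Zh} and to stochastic partial differential equations by Stannat, Wessels \cite{SW}. A version without semiconcavity is stated in the preprint \cite[Theorem 1.1]{CL}, but Example \ref{ex1} below meets its hypotheses with a control that is not optimal.

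Our starting point is the theorem of Liu, Hu, Wei \cite[Theorem 4.1]{LHW} for reflected forward-backward equations (FBSDEs, for short). It assumes Lipschitz continuity in time and semiconcavity, which are known under additional conditions on the data \cite{BHL}. The later extension to jumps by Liu, Wei \cite{LW} rests on the same two properties. The theorem of \cite{LHW} also asks for an identity involving the component $Z$ of the BSDE. Moreover, its hypotheses force the reflection to vanish (Remark \ref{rem}), so it cannot recognize an optimal control on which the obstacle acts.

We remove all of these restrictions and obtain a condition that is also necessary. Let $W$ be the viscosity solution and $\HH$ the Hamiltonian. For a control $u(\cdot)$ with state $X$, the distribution $\mu=\partial_sW+\HH(s,y,W,W_x,W_{xx},u_s)$ is a nonnegative random measure. Let $\tau$ be the first time at which $W$ meets the obstacle along $X$. Under the standing Lipschitz assumptions (H1), (H2) of \cite{LHW} alone, Theorem \ref{main} states that $u(\cdot)$ is optimal if and only if
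\[
\iint_{t\le s\le\tau,\ |y-X_s|<1}\frac{\mu(ds,dy)}{|y-X_s|^{\gamma}}<\infty\qquad\text{a.s.}
\]
Here $\gamma$ is any number in $[n,n+1)$, a range which is sharp in every dimension. The theorem also bounds the optimality gap of an arbitrary control from both sides. Under a local form of the two regularity assumptions of \cite{LHW}, or when the diffusion is uncontrolled, the criterion reduces to the classical one: before $\tau$, the control minimizes the Hamiltonian in the sense of averages over small balls (Theorem \ref{feedback}). In these two cases we also get a superdifferential test with no condition on $Z$, which contains the theorem of \cite{LHW} (Theorem \ref{jets}). We do not treat jumps or the existence of optimal controls.

Several ingredients are classical. Bellman equations were read in the sense of measures by Krylov \cite{K79} and Lions \cite{Li}, and the passage from viscosity to distributional inequalities goes back to \cite{Li} and Ishii \cite{Is}. Lemma \ref{gap} is a form of the martingale optimality principle \cite{EK}. Optimality can also be certified by sequences of smooth subsolutions, as in the duality theory of \cite{FV,BdF}, and Krylov's shaking of the coefficients \cite{K00} produces such sequences for convex equations. Our commutator computation follows the ideas of DiPerna, Lions \cite{DL} and Le Bris, Lions \cite{LL}. The new step is to identify the increasing part of $W(s,X_s)$ with the mass of $\mu$ in tubes of radius $\e$, and to compare the two with an error of order $\e$. For this we mollify the Hopf-Cole transforms $e^{\pm W/\e}$. A variance term of either sign then appears. It absorbs both the commutator and the lack of convexity of the driver.

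Section 2 sets up the problem. Section 3 proves an It\^o-Tanaka formula for $W$. Section 4 contains the main theorem and its pointwise forms, and Section 5 gives two examples.

\section{Preliminaries}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\mathbb P)$ with a $d$-dimensional Brownian motion $B$. Let $\mathbb F=\{\cF_s\}$ be its augmented filtration, and put $\E_s=\E[\,\cdot\mid\cF_s]$. On a given interval $[t,T]$, we write $\mathcal S^2$ for the continuous adapted processes with square integrable supremum, $L^2_{\mathbb F}$ for the square integrable progressive processes, and $\mathcal A^2$ for the nondecreasing elements of $\mathcal S^2$ that vanish at $t$. The open ball in $\R^n$ with center $x$ and radius $\e$ is $O_\e(x)$; we put $O_\e=O_\e(0)$ and denote its volume by $|O_\e|$. Gradients are row vectors, and repeated indices are summed.

Let $U\subset\R^m$ be nonempty and compact, and let $\cU_{t,T}$ be the set of progressive $U$-valued processes on $[t,T]$. For $(t,x)\in[0,T)\times\R^n$ and $u(\cdot)\in\cU_{t,T}$, the state solves
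\begin{equation}\label{SDE}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dB_s,\qquad X_t=x,
\end{equation}
and $(Y,Z,K)\in\mathcal S^2\times L^2_{\mathbb F}\times\mathcal A^2$ solves the scalar reflected BSDE
\begin{equation}\label{RBSDE}
\left\{\begin{aligned}
&Y_s=\Phi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,u_r)\,dr-(K_T-K_s)-\int_s^TZ_r\,dB_r,\\
&Y_s\le h(s,X_s),\qquad \int_t^T\big(h(s,X_s)-Y_s\big)\,dK_s=0.
\end{aligned}\right.
\end{equation}
The following assumptions are in force throughout.

\smallskip
\noindent{\bf (H1).} $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $(s,u)$.

\noindent{\bf (H2).} $f(s,x,y,z,u)$, $\Phi(x)$ and $h(s,x)$ are continuous, and Lipschitz in $(x,y,z)$ uniformly in $(s,u)$. Moreover $\Phi\le h(T,\cdot)$.

\smallskip
Both equations are then uniquely solvable \cite{YZ,EKPPQ}, and $\E_s\sup_{r\ge s}|X_r|^k\le C_k(1+|X_s|^k)$ for $k\ge2$. The cost is the $\cF_t$-measurable random variable $J(t,x;u(\cdot))=Y_t$.

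\smallskip
\noindent{\bf Problem (RC)$_{t,x}$.} {\sl Find a control for which $J(t,x;u(\cdot))$ is a.s.\ equal to
$V(t,x):=\essinf_{v(\cdot)\in\cU_{t,T}}J(t,x;v(\cdot))$. Such a control is called optimal.}

\smallskip
With $a=\frac12\sigma\sigma^\top$ and
\[
\HH(s,x,w,p,P,u)=\tr[a(s,x,u)P]+p\,b(s,x,u)+f(s,x,w,p\,\sigma(s,x,u),u),
\]
the HJB equation with obstacle is
\begin{equation}\label{HJB}
\max\Big\{W-h,\ -\partial_sW-\min_{u\in U}\HH(s,x,W,W_x,W_{xx},u)\Big\}=0,\qquad W(T,\cdot)=\Phi.
\end{equation}
Recall that $(q,p,P)\in D^{1,2,+}_{t,x}w(s,y)$, with $P$ symmetric, means
\[
w(s+\ell,y+z)\le w(s,y)+q\ell+pz+\tfrac12z^\top Pz+o(|\ell|+|z|^2).
\]
Requiring this only for $\ell\ge0$ defines $D^{1,2,+}_{t+,x}w(s,y)$, and $D^{1,2,-}_{t,x}w=-D^{1,2,+}_{t,x}(-w)$.

\begin{lemma}[{\cite{BL,WY}; see \cite[Lemmas 2.1, 2.2]{LHW}}]
The function $V$ is deterministic, continuous, and Lipschitz in $x$ uniformly in $t$. It is the unique continuous viscosity solution of \eqref{HJB} with polynomial growth.
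\end{lemma}

From now on $W=V$ is this solution, $L$ is a common Lipschitz constant of $b,\sigma,f,W$ in the state variables, and
\[
\cC=\{(s,y)\in[0,T)\times\R^n:\ W(s,y)<h(s,y)\}.
\]
Thus $W\le h$, and for $0<s<T$,
\begin{align}
q+\min_u\HH(s,y,W,p,P,u)&\ge0\quad\text{if }(q,p,P)\in D^{1,2,+}_{t,x}W(s,y),\label{sub}\\
q+\min_u\HH(s,y,W,p,P,u)&\le0\quad\text{if }(q,p,P)\in D^{1,2,-}_{t,x}W(s,y),\ (s,y)\in\cC.\label{super}
\end{align}
We shall also use Alexandrov's theorem and its parabolic version.

\begin{lemma}[{\cite[Chapter 6]{EG}, \cite[Appendix 2]{K87}}]\label{alex}
{\rm(i)} A convex function on an open convex set has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a nonnegative matrix-valued measure, and the pointwise Hessian is the density of the absolutely continuous part.

{\rm(ii)} If $w(s,y)$ is continuous on an open cylinder, convex in $y$ and nonincreasing in $s$, then $D^{1,2,+}_{t,x}w\cap D^{1,2,-}_{t,x}w\ne\emptyset$ almost everywhere.
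\end{lemma}

\begin{definition}
A Borel map $\mathbf u:[0,T]\times\R^n\to U$ is an \emph{admissible feedback law} at $(t,x)$ if \eqref{SDE} with $u_s=\mathbf u(s,X_s)$ has a unique adapted solution. It is \emph{optimal} at $(t,x)$ if the control $\mathbf u(\cdot,X_\cdot)$ is optimal.
\end{definition}

\section{It\^o-Tanaka Formula: Viscosity Solutions}

\subsection{The Defect Measure}

Since $W$ and $a$ are locally Lipschitz in space, the product $\tr[aW_{xx}]$ can be defined by one integration by parts.

\begin{definition}
For a Borel function $v:[0,T]\to U$, the \emph{defect} of $v$ is the distribution on $(0,T)\times\R^n$ given by
\begin{equation}\label{mu}
\langle\mu^v,\varphi\rangle=\iint\Big[-W\partial_s\varphi-\partial_iW\,\partial_j(a_{ij}\varphi)+(W_xb+f)\varphi\Big]dy\,ds.
\end{equation}
Here $\partial_j=\partial/\partial y_j$, the coefficients $a,b,\sigma$ are evaluated at $(s,y,v(s))$, and $f$ is evaluated at $(s,y,W,W_x\sigma,v(s))$.
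\end{definition}

The next lemma is of the type proved in \cite{Is,Li}. We give a proof because our coefficients are only continuous in time and Lipschitz in space.

\begin{lemma}\label{dist}
Let $w(s,y)$ and the matrix $\hat\sigma(s,y)$ be continuous and $L$-Lipschitz in $y$. Put $\hat a=\frac12\hat\sigma\hat\sigma^\top$, and let $G(s,y,p)$ be continuous. Suppose that $q+\tr[\hat aP]+G(s,y,p)\ge0$ for all $(s,y)$ in an open set $Q\subset(0,T)\times\R^n$ and all $(q,p,P)\in D^{1,2,+}_{t,x}w(s,y)$. Then, for $0\le\varphi\in C_c^\infty(Q)$,
\begin{equation}\label{weak}
\iint\Big[-w\,\partial_s\varphi-\partial_iw\,\partial_j(\hat a_{ij}\varphi)+G(s,y,w_x)\varphi\Big]dy\,ds\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By a partition of unity, we may assume that $\varphi$ is supported in the interior of a compact cylinder $N\subset Q$. Put
\[
w^\e(s,y)=\max_{(r,z)\in N}\Big\{w(r,z)-\frac{|z-y|^2}{2\e}-\frac{|r-s|^2}{2\delta}\Big\}.
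\]
For $(s,y)\in N$, a maximizer $(s^*,y^*)$ satisfies $|y^*-y|\le2L\e$ and $|s^*-s|\le C\sqrt\delta$. Choose $\delta=\delta(\e)\le\e$ so small that, on $N$, a time shift of at most $C\sqrt\delta$ changes $w$ and $\hat\sigma$ by at most $\e^2$. For small $\e$ and $(s,y)$ near the support of $\varphi$, the maximizers are interior to $N$.

The function $w^\e$ is semiconvex. Take such a point $(s,y)$ at which it has a second-order expansion, and let $(q,p,P)=(\partial_sw^\e,w^\e_x,w^\e_{xx})(s,y)$. Then $p^\top=(y^*-y)/\e$ and $P\ge-I/\e$. Use $(s^*+\ell,y^*+z)$ as a competitor in the definition of $w^\e(s+\ell,y+z')$. This gives
\[
w(s^*+\ell,y^*+z)\le w(s^*,y^*)+q\ell+pz+\frac12z'^\top Pz'+\frac{|z-z'|^2}{2\e}+o(|\ell|+|z'|^2).
\]
Define $P^*$ by $z^\top P^*z=\min_{z'}\{z'^\top Pz'+2|z-z'|^2/\e\}$. Since $P+2I/\e>0$, the minimizer exists and is linear in $z$. Hence $(q,p,P^*)\in D^{1,2,+}_{t,x}w(s^*,y^*)$. Taking for $z$ and $z'$ corresponding columns of $\hat\sigma(s^*,y^*)$ and $\hat\sigma(s,y)$, we get
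\[
0\le q+\tr[\hat a(s,y)P]+\e^{-1}|\hat\sigma(s^*,y^*)-\hat\sigma(s,y)|^2+G(s^*,y^*,p).
\]
So $q+\tr[\hat a(s,y)P]+G(s,y,p)\ge-o(1)$, uniformly as $\e\to0$. By Lemma \ref{alex}(i) this holds a.e., and the singular part of the spatial Hessian of $w^\e$ is nonnegative. Therefore \eqref{weak} holds for $w^\e$ with $-o(1)$ on the right.

Finally, $w^\e\to w$ uniformly and $|w_x^\e|\le2L$. The vector $p^\top$ maximizes $\e^{-1}[w(s^*,y+\e z)-w(s,y)]-|z|^2/2$ over $|z|\le2L$. If $w(s,\cdot)$ is differentiable at $y$, these functions of $z$ converge uniformly to $w_x(s,y)z-|z|^2/2$. Thus $w^\e_x\to w_x$ a.e.\ along any sequence $\e\to0$, and \eqref{weak} follows.
\end{proof}

\begin{lemma}\label{chain}
Each $\mu^v$ is a nonnegative measure. It is finite on bounded sets and does not charge any set $\{s\}\times\R^n$. For $F\in C^2(\R)$, $\psi\in C_c^\infty(\R^n)$ and $0\le s_1<s_2\le T$, with $\phi=F'(W)\psi$,
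\begin{equation}\label{cr}
\int F(W)\psi\,dy\,\Big|_{s_1}^{s_2}=\iint_{[s_1,s_2]\times\R^n}\phi\,d\mu^v+\int_{s_1}^{s_2}\!\!\int\Big[\partial_iW\,\partial_j(a_{ij}\phi)-(W_xb+f)\phi\Big]dy\,ds.
\end{equation}
\end{lemma}

\begin{proof}
For constant $v$, positivity follows from \eqref{sub} and Lemma \ref{dist}. For a step function $v$, multiply $\varphi$ by cutoffs $\chi_k(s)$ that vanish in shrinking neighborhoods of the jump times. The extra term $\iint W\varphi\chi_k'$ tends to zero because $W$ is continuous. A general $v$ is an a.e.\ limit of $U$-valued step functions $v_k$. For a.e.\ $s$, the functions $a(s,\cdot,v_k(s))$ converge locally uniformly and have locally uniformly bounded gradients, so the gradients converge weakly-$*$. Dominated convergence in $s$ gives $\langle\mu^{v_k},\varphi\rangle\to\langle\mu^v,\varphi\rangle$. Hence $\mu^v$ is a nonnegative Radon measure on $(0,T)\times\R^n$.

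By \eqref{mu},
\[
\partial_sW=\mu^v-\partial_j(a_{ij}\partial_iW)+\partial_iW\,\partial_ja_{ij}-W_xb-f.
\]
Mollify this identity in $(s,y)$, denote the mollification of $W$ by $W^\delta$, and test with $F'(W^\delta)\psi(y)\chi(s)$, where $\chi\in C_c^\infty(0,T)$. We have $W^\delta\to W$ locally uniformly and $W^\delta_x\to W_x$ in $L^2_{\rm loc}$. The limit is the differential form of \eqref{cr}, in the sense of distributions on $(0,T)$. Now $s\mapsto\int F(W)\psi\,dy$ is continuous on $[0,T]$, and the inner integral in the last term of \eqref{cr} is bounded. Taking $F(w)=w$ and $\psi\ge0$ therefore shows that $\mu^v$ charges no time slice and is finite up to the times $0$ and $T$. Then \eqref{cr} follows.
\end{proof}

\subsection{Exponential Regularization}

By a \emph{kernel} we mean a function $0\le\rho\in C_c^\infty(O_2)$ with integral one which is positive on $\overline{O_1}$. Taylor's formula and $\rho\ge0$ give $|\rho_x|^2\le C\rho$. Let $\rho_\e=\e^{-n}\rho(\cdot/\e)$. For $\e\in(0,1]$, $\lambda\in\{-1,0,1\}$ and $k=\lambda/\e$, define
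\[
S(s,x)=\frac1k\log\int e^{kW(s,y)}\rho_\e(y-x)\,dy\quad(\lambda\neq0),\qquad
S(s,x)=\int W(s,y)\rho_\e(y-x)\,dy\quad(\lambda=0),
\]
and
\[
\pi(s,x,y)=e^{k(W(s,y)-S(s,x))}\rho_\e(y-x).
\]
Then $\pi$ is a probability density in $y$, the functions $S,S_x,S_{xx}$ are continuous, and
\begin{equation}\label{basic}
|S-W|\le2L\e,\qquad e^{-4L}\rho_\e(y-x)\le\pi\le e^{4L}\rho_\e(y-x),\qquad S_x=\int W_x(s,y)\,\pi\,dy.
\end{equation}
We also introduce the variance
\[
\cV(s,x,u)=\int\big|\big(W_x(s,y)-S_x(s,x)\big)\sigma(s,x,u)\big|^2\,\pi\,dy.
\]

\begin{lemma}\label{key}
There is a locally bounded Borel function $g(s,x,u)$, continuous in $x$, such that for all $v$, $x$ and $s_1<s_2$,
\begin{equation}\label{time}
S(s_2,x)-S(s_1,x)=\iint_{[s_1,s_2]\times\R^n}\pi(s,x,y)\,\mu^v(ds,dy)+\int_{s_1}^{s_2}g(s,x,v(s))\,ds,
\end{equation}
and, with $C$ depending only on $n,d,L,\rho$,
\begin{equation}\label{comm}
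\Big|g+\HH(s,x,S,S_x,S_{xx},u)-\frac{\lambda}{2\e}\cV\Big|\le C\big(\e+\sqrt{\cV}\big).
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\ne0$, apply \eqref{cr} with $F(w)=e^{kw}$ and $\psi=\rho_\e(\cdot-x)$, and then the chain rule for the logarithm of a continuous function of bounded variation. For $\lambda=0$, take $F(w)=w$. This gives \eqref{time} with
\[
g(s,x,u)=\int\Big[\partial_iW\,\partial_j(a_{ij}\pi)-(W_xb+f)\pi\Big]dy,
\]
which has the stated regularity.

Fix $(s,x,u)$. Let $a^0,b^0,\sigma^0$ be the coefficients at $(s,x,u)$, and put
\[
\xi(y)=W_x(s,y)-S_x(s,x),\qquad\delta(y)=\sigma(s,y,u)-\sigma^0.
\]
On the support of $\pi$ we have $|\xi|\le2L$ and $|\delta|\le2L\e$. The definition of $\pi$ gives $\partial_{x_j}\pi=k\xi_j\pi-\partial_j\pi$. Since $\int\partial_{x_j}\pi\,dy=0$, differentiating the last identity in \eqref{basic} yields
\[
S_{x_ix_j}=\int\xi_i\,(k\xi_j\pi-\partial_j\pi)\,dy.
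\]
Also $\int\partial_j(a_{ij}\pi)\,dy=0$. Consequently
\begin{equation}\label{second}
\int\partial_iW\,\partial_j(a_{ij}\pi)\,dy+\tr[a^0S_{xx}]=\frac k2\cV+\int\xi_i\,\partial_j\big((a-a^0)_{ij}\pi\big)\,dy.
\end{equation}
Because $\xi$ is a gradient, $\int\xi_i\partial_jm_{ij}\,dy=0$ for every antisymmetric, compactly supported Lipschitz matrix $m$. The matrix $a-a^0$ is the symmetric part of $\sigma^0\delta^\top+\frac12\delta\delta^\top$. So the last integral in \eqref{second} equals
\[
\int\Big[(\xi\sigma^0)_l\,\partial_j(\delta_{jl}\pi)+\frac12\xi_i\,\partial_j(\delta_{il}\delta_{jl}\pi)\Big]dy.
\]
The integrand is bounded by $C(|\xi\sigma^0|+\e)(\pi+\e|\pi_y|)$. From $|\rho_x|^2\le C\rho$ and \eqref{basic},
\[
\pi+\e|\pi_y|\le C\e^{-n/2}\sqrt\pi\;\one_{\{|y-x|<2\e\}}.
\]
By the Cauchy-Schwarz inequality, the integral is at most $C(\sqrt\cV+\e)$ in absolute value.

The first-order terms contribute $\int W_x(b^0-b)\pi\,dy$, which is bounded by $C\e$. Lastly, on the support of $\pi$,
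\[
|f(s,x,S,S_x\sigma^0,u)-f(s,y,W,W_x\sigma,u)|\le C(\e+|\xi\sigma^0|).
\]
Integrating this against $\pi$ completes the proof of \eqref{comm}.
\end{proof}

\subsection{The Formula}

Fix $(t,x)$ and $u(\cdot)\in\cU_{t,T}$, extended by a constant on $[0,t)$. Let $\mu=\mu^{u(\cdot,\omega)}$ be the defect of the realized control path. By \eqref{mu}, its restriction to $[t,s]\times\R^n$ is an $\cF_s$-measurable random measure. Define the tubes and their normalized masses by
\[
\cT_\e(s)=\{(r,y):\ t\le r\le s,\ |y-X_r|<\e\},\qquad A^\e_s=\frac{\mu(\cT_\e(s))}{|O_\e|}.
\]
We abbreviate $\hW_s=W(s,X_s)$ and $f_s(w,z)=f(s,X_s,w,z,u_s)$, and write $a_s,b_s,\sigma_s$ for the coefficients at $(s,X_s,u_s)$. For a progressive process $\beta$ with $|\beta|\le L$, let $\E^\beta$ be the expectation under the measure with density $\exp\big(\int_t^T\beta\,dB-\frac12\int_t^T|\beta|^2ds\big)$.

\begin{theorem}\label{ito}
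Assume {\rm(H1)} and {\rm(H2)}. There are $\zeta\in L^2_{\mathbb F}$ and $A\in\mathcal A^2$ such that
\begin{equation}\label{IT}
\hW_s=W(t,x)-\int_t^sf_r(\hW_r,\zeta_r)\,dr+A_s+\int_t^s\zeta_r\,dB_r,\qquad s\in[t,T].
\end{equation}
They have the following properties.

{\rm(i)} $\displaystyle \E\int_t^T\frac1{|O_\e|}\int_{O_\e(X_s)}|W_x(s,y)\sigma_s-\zeta_s|^2\,dy\,ds=O(\e)$ as $\e\to0$.

{\rm(ii)} $\sup_s|A^\e_s-A_s|\to0$ as $\e\to0$, a.s.\ and in $L^2$.

{\rm(iii)} There is $C=C(n,d,L,T)$ such that, for all $\e\in(0,1]$, all $\beta$ as above and all stopping times $\theta$ with values in $[t,T]$,
\[
\E^\beta A^\e_\theta\le C(\E^\beta A_\theta+\e),\qquad \E^\beta A_\theta\le C(\E^\beta A^\e_\theta+\e).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the regularized formula.} Put $\hS_s=S(s,X_s)$, $\zeta^\e_s=S_x(s,X_s)\sigma_s$, $\cV_s=\cV(s,X_s,u_s)$ and
\[
M^{\e,\lambda}_s=\iint_{[t,s]\times\R^n}\pi(r,X_r,y)\,\mu(dr,dy).
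\]
Along a partition $(r_i)$ of $[t,s]$, split each increment of $\hS$ as
\[
\big[S(r_{i+1},X_{r_{i+1}})-S(r_i,X_{r_{i+1}})\big]+\big[S(r_i,X_{r_{i+1}})-S(r_i,X_{r_i})\big].
\]
Apply \eqref{time} pathwise to the first bracket, and It\^o's formula to the second. Let the mesh tend to zero. Dominated convergence, for ordinary and for stochastic integrals, and \eqref{comm} give
\begin{equation}\label{reg}
d\hS_s=dM^{\e,\lambda}_s+\Big[\frac\lambda{2\e}\cV_s+e_s-f_s(\hS_s,\zeta^\e_s)\Big]ds+\zeta^\e_s\,dB_s,\qquad|e_s|\le C(\e+\sqrt{\cV_s}).
\end{equation}
Since $|\zeta^\e_s|\le L|\sigma_s|$ and $\cV_s\le4L^2|\sigma_s|^2$, this also shows that $M^{\e,\lambda}\in\mathcal A^2$.

\emph{Step 2: construction of $\zeta$.} Take $\lambda=1$. Then $\frac1{2\e}\cV_s+e_s\ge\frac1{4\e}\cV_s-C\e$. Moreover $M^{\e,1}\ge0$, and $|\hS_s|+|f_s(\hS_s,\zeta_s^\e)|$ is bounded by a multiple of $1+|X_s|$, uniformly in $\e$. Taking expectations in \eqref{reg}, we find $\E\int_t^T\cV_s\,ds=O(\e)$.

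Let $z^\e_s$ and $D^\e_s$ be the mean and the variance of $W_x(s,\cdot)\sigma_s$ for the uniform distribution on $O_\e(X_s)$. On this ball $\pi\ge c/|O_\e|$ with $c>0$, so $D^\e_s\le C\cV_s$. For $\e/2\le\e'\le\e$ we have $|z^{\e'}_s-z^\e_s|^2\le2^nD^\e_s$. Summing over dyadic scales, we see that $z^\e$ has a limit $\zeta$ in $L^2_{\mathbb F}$ and that $\E\int_t^T|z^\e_s-\zeta_s|^2ds=O(\e)$. This proves (i).

\emph{Step 3: identification of $A$.} Define $A\in\mathcal S^2$ by \eqref{IT}. Take $\lambda=0$ and any kernel. Then
\[
\cV_s+|\zeta^\e_s-\zeta_s|^2=\int|W_x(s,y)\sigma_s-\zeta_s|^2\rho_\e(y-X_s)\,dy.
\]
By (i) at radius $2\e$, the integral of this over $[t,T]\times\Omega$ is $O(\e)$. Subtracting \eqref{IT} from \eqref{reg} and using Doob's inequality, we obtain
\begin{equation}\label{rate}
\E\sup_s|M^{\e,0}_s-A_s|^2=O(\e).
\end{equation}
In particular $A$ is nondecreasing.

Given $\kappa\in(1,2)$, choose the kernel proportional to a smooth $\chi$ with $\one_{\overline{O_1}}\le\chi\le\one_{O_\kappa}$. Then $\kappa^{-n}A^\e\le M^{\e,0}\le\kappa^nA^{\kappa\e}$. Put $\e_j=\kappa^{-j}$. Since the tubes increase with $\e$,
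\[
\kappa^{-2n}M^{\e_{j+2},0}\le A^\e\le\kappa^{2n}M^{\e_j,0}\qquad\text{for }\e_{j+1}\le\e\le\e_j.
\]
The bounds \eqref{rate} are summable along $(\e_j)$, so $M^{\e_j,0}\to A$ uniformly, a.s.\ and in $L^2$. Letting $\kappa\downarrow1$ along a sequence proves (ii).

\emph{Step 4: comparison at a fixed radius.} Fix a kernel depending only on $n$, and let $\lambda=\pm1$. Put $\Delta=\hS-\hW$, $\eta=\zeta^\e-\zeta$ and $dB^\beta=dB-\beta^\top ds$. By \eqref{IT} and \eqref{reg},
\[
d\Delta=dM^{\e,\lambda}-dA+\Big[\frac\lambda{2\e}\cV+e'\Big]ds+\eta\,dB^\beta,\qquad|e'|\le C(\e+\sqrt\cV+|\eta|).
\]
The process $N=e^{\lambda\Delta/\e}$ takes values in $[e^{-2L},e^{2L}]$, and
\[
\e\,dN=\lambda N(dM^{\e,\lambda}-dA)+N\Big[\frac{\cV+|\eta|^2}{2\e}+\lambda e'\Big]ds+\lambda N\eta\,dB^\beta.
\]
By Young's inequality, the square bracket is at least $-C\e$. The stochastic integral has zero $\E^\beta$-mean at $\theta$, since $\E^\beta(\int_t^T|\eta|^2ds)^{1/2}<\infty$. Hence
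\[
\lambda\,\E^\beta\int_t^\theta N\,(dM^{\e,\lambda}-dA)\le C\e.
\]
For $\lambda=1$ this gives the first inequality in (iii), because $A^\e\le CM^{\e,1}$ by \eqref{basic}. For $\lambda=-1$, with $\e/2$ in place of $\e$, it gives the second, because $M^{\e/2,-1}\le CA^\e$.
\end{proof}

\section{Stochastic Verification Theorem: Viscosity Solutions}

We keep the notation of Section 3.3 and put
\[
\tau=\inf\{s\ge t:\ W(s,X_s)=h(s,X_s)\}\wedge T,\qquad\Lambda_s=(h-W)(s,X_s)\,\one_{\{s<T\}}.
\]
Thus $\Lambda\ge0$, and $\tau$ is its first zero. Below, $\theta$ ranges over the stopping times with values in $[t,T]$. As usual, choose progressive $\alpha,\beta$ with $|\alpha|,|\beta|\le L$ and
\begin{equation}\label{lin}
f_s(Y_s,Z_s)-f_s(\hW_s,\zeta_s)=\alpha_s(Y_s-\hW_s)+\langle\beta_s,Z_s-\zeta_s\rangle,
\end{equation}
taking $\beta=0$ if $f$ does not depend on $z$. Let $\Gamma>0$ solve $d\Gamma=\Gamma(\alpha\,ds+\beta\,dB)$, $\Gamma_t=1$.

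\begin{lemma}\label{gap}
For every $u(\cdot)\in\cU_{t,T}$,
\begin{equation}\label{gapf}
J(t,x;u(\cdot))-W(t,x)=\essinf_\theta\,\E_t\Big[\int_t^\theta\Gamma_s\,dA_s+\Gamma_\theta\Lambda_\theta\Big],
\end{equation}
and the infimum is attained. The control is optimal if and only if $A_\tau=0$ a.s.
\end{lemma}

\begin{proof}
Let $\bar Y=Y-\hW$. By \eqref{RBSDE}, \eqref{IT} and \eqref{lin},
\[
d(\Gamma\bar Y)=\Gamma(dK-dA)+\Gamma(Z-\zeta+\bar Y\beta)\,dB.
\]
The stochastic integral is a martingale, since $\sup_s\Gamma_s$ has moments of every order. Hence
\begin{equation}\label{id}
\bar Y_t=\E_t\Big[\Gamma_\theta\bar Y_\theta+\int_t^\theta\Gamma_s\,(dA_s-dK_s)\Big].
\end{equation}
Since $\bar Y\le\Lambda$, we get ``$\le$'' in \eqref{gapf}. At $\theta^*=\inf\{s\ge t:Y_s=h(s,X_s)\}\wedge T$ we have $K_{\theta^*}=0$ and $\bar Y_{\theta^*}=\Lambda_{\theta^*}$, which gives equality.

If $A_\tau=0$, the choice $\theta=\tau$ shows that $J=W=V$. Conversely, if $J=W$, then $A_{\theta^*}=\Lambda_{\theta^*}=0$. So $\tau\le\theta^*$ and $A_\tau=0$.
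\end{proof}

\subsection{The Main Theorem}

For $\gamma>0$, let
\[
I_\gamma=\iint_{\cT_1(\tau)}\frac{\mu(ds,dy)}{|y-X_s|^\gamma}\in[0,\infty],
\]
where the integrand is $+\infty$ on the graph of $X$. This quantity is determined by the data, $W$ and the path of $(X,u)$. It does not involve $(Y,Z,K)$.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}, and let $n\le\gamma<n+1$. There is $C=C(n,d,L,T)$ such that, for every $(t,x)\in[0,T)\times\R^n$ and $u(\cdot)\in\cU_{t,T}$, the following are equivalent.

{\rm(a)} $u(\cdot)$ is optimal for Problem {\rm(RC)}$_{t,x}$.

{\rm(b)} $\E\,\mu(\cT_\e(\tau))\le C\e^{n+1}$ for all $\e\in(0,1]$.

{\rm(c)} $I_\gamma<\infty$ a.s.

{\rm(d)} $\liminf_{\e\to0}\e^{-n}\mu(\cT_\e(\tau))=0$ a.s.

\noindent Moreover, for any control and $\e\in(0,1]$, put $m_\e=\inf_\theta\E^\beta[A^\e_\theta+\Lambda_\theta]$, with $\beta$ from \eqref{lin}. Then
\begin{equation}\label{two}
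C^{-1}m_\e-\e\le\E J(t,x;u(\cdot))-V(t,x)\le C(m_\e+\e).
\end{equation}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). By Lemma \ref{gap}, $A_\tau=0$. Theorem \ref{ito}(iii), applied under $\mathbb P$, gives $\E A^\e_\tau\le C\e$.

(b)$\Rightarrow$(c). For $|z|<1$ we have $|z|^{-\gamma}\le\sum_{j\ge0}2^{(j+1)\gamma}\one_{\{|z|<2^{-j}\}}$. Therefore
\[
\E I_\gamma\le C\sum_{j\ge0}2^{(j+1)\gamma}\,2^{-j(n+1)}<\infty.
\]

(c)$\Rightarrow$(d). If $I_\gamma<\infty$, the graph of $X$ over $[t,\tau]$ is $\mu$-null. As $\gamma\ge n$, dominated convergence gives
\[
\e^{-n}\mu(\cT_\e(\tau))\le\iint_{\cT_\e(\tau)}|y-X_s|^{-\gamma}\,\mu(ds,dy)\longrightarrow0.
\]

(d)$\Rightarrow$(a). Theorem \ref{ito}(ii) gives $A_\tau=0$, and Lemma \ref{gap} applies.

For \eqref{two}, note that $\Gamma_s$ is $\exp(\int_t^s\alpha\,dr)$ times the density process of $\E^\beta$. The infimum in \eqref{gapf} is attained, so we may take expectations there. Thus $\E J-V$ lies between $e^{-LT}$ and $e^{LT}$ times $\inf_\theta\E^\beta[A_\theta+\Lambda_\theta]$. It remains to apply Theorem \ref{ito}(iii).
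\end{proof}

Example \ref{ex1} shows that, in every dimension, the equivalence of (a) and (c) fails for each $\gamma>0$ outside $[n,n+1)$.

\subsection{Feedback Optimal Control}

The criterion becomes pointwise under either of the following conditions.

\smallskip
\noindent{\bf (R1).} Each point of $\cC$ has a cylindrical neighborhood, relative to $[0,T)\times\R^n$, on which $W$ is Lipschitz and $W(s,y)-c|y|^2$ is concave in $y$ for some constant $c\ge0$.

\noindent{\bf (R2).} $\sigma$ does not depend on $u$.

\smallskip
Conditions (D1) and (D2) of \cite{LHW} imply the property in (R1) at every point of $[0,T)\times\R^n$. Condition (R2) asks nothing of $W$ and allows $\sigma$ to degenerate. For $(s,y)\in\cC$ put
\[
\cR(s,y,u)=\HH(s,y,W,W_x,W_{xx},u)-\min_{u'\in U}\HH(s,y,W,W_x,W_{xx},u').
\]
Under (R1), $W_{xx}$ is the pointwise Hessian from Lemma \ref{alex}(i). Under (R2), the second-order terms cancel and are omitted. We set $\cR=0$ where the required derivatives do not exist. For $(s,x)\in\cC$ define
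\[
\UU(s,x)=\Big\{u\in U:\ \lim_{\e\to0}\frac1{|O_\e|}\int_{O_\e(x)}\cR(s,y,u)\,dy=0\Big\}.
\]
If $W\in C^{1,2}$, this is the set of minimizers of the Hamiltonian.

\begin{lemma}\label{dens}
Under {\rm(R1)} or {\rm(R2)}, $\sup_u\cR$ is essentially bounded on compact subsets of $\cC$, and $\mu^v=\cR(s,y,v(s))\,dy\,ds$ on $\cC$ for every $v$.
\end{lemma}

\begin{proof}
Assume (R1) and work in one of its cylinders. The distributional Hessian of $W(s,\cdot)$ is $W_{xx}\,dy-\Sigma_s(dy)$, where $W_{xx}\le2cI$ and $\Sigma_s\ge0$ is singular. By \eqref{mu},
\[
\mu^v=\big[\partial_sW+\HH(s,y,W,W_x,W_{xx},v(s))\big]dy\,ds-\tr[a\,\Sigma_s(dy)]\,ds.
\]
The singular part of this measure is nonpositive, so it vanishes because $\mu^v\ge0$. The bracket is bounded above, uniformly in the value of the control. Hence $\mu^v$ has a bounded density; so far we have not used $W<h$. Next apply Lemma \ref{alex}(ii) to $c|y|^2-W-c's$ with $c'$ large. Together with \eqref{sub} and \eqref{super}, it gives $\partial_sW=-\min_u\HH$ a.e.\ in $\cC$. So the bracket equals $\cR$.

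Assume (R2), and let $G(s,y,p)=\min_u\{pb(s,y,u)+f(s,y,W(s,y),p\sigma(s,y),u)\}$. On $\cC\cap\{s>0\}$, apply Lemma \ref{dist} to $W$ with $G$, and to $-W$ with $-G(s,y,-p)$. This gives $\partial_sW+\tr[aW_{xx}]+G(s,y,W_x)=0$ in distributions. Subtracting this identity from \eqref{mu} gives the formula for $\mu^v$. The bound on $\cR$ follows from $|W_x|\le L$.
\end{proof}

\begin{theorem}\label{feedback}
Assume {\rm(H1)}, {\rm(H2)}, and either {\rm(R1)} or {\rm(R2)}. A control $u(\cdot)\in\cU_{t,T}$ is optimal for Problem {\rm(RC)}$_{t,x}$ if and only if
\begin{equation}\label{argmin}
u_s\in\UU(s,X_s)\quad\text{for a.e. }s\in[t,\tau),\quad\text{a.s.}
\end{equation}
In particular, an admissible feedback law $\mathbf u$, continuous or not, is optimal at $(t,x)$ if and only if $\mathbf u(s,X_s)\in\UU(s,X_s)$ for a.e.\ $s\in[t,\tau)$, a.s.
\end{theorem}

\begin{proof}
Fix $\omega$ for which the convergence in Theorem \ref{ito}(ii) holds, and let $t\le s_0<\tau(\omega)$. For small $\e$, the tubes $\cT_\e(s_0)$ lie in one compact subset of $\cC$. By Lemma \ref{dens},
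\begin{equation}\label{avg}
A^\e_s=\int_t^s\frac1{|O_\e|}\int_{O_\e(X_r)}\cR(r,y,u_r)\,dy\,dr,\qquad s\le s_0,
\end{equation}
and the averages are bounded uniformly in $\e$ and a.e.\ $r$. If \eqref{argmin} holds, dominated convergence gives $A_{s_0}=0$. Thus $A_\tau=0$ by continuity, and $u(\cdot)$ is optimal.

Conversely, an optimal control has $I_n<\infty$ a.s. By Fubini's theorem, for a.e.\ $s<\tau$ the function $\cR(s,y,u_s)|y-X_s|^{-n}$ is integrable in $y$ near $X_s$. Its integral over $O_\e(X_s)$ then tends to zero, which implies \eqref{argmin}.
\end{proof}

We now connect these results with the superdifferential test. Let $\dot A$ be a progressive version of the density of the absolutely continuous part of $A$.

\begin{lemma}\label{jetlem}
For a.e.\ $s\in[t,T)$, almost surely, every $(q,p,P)\in D^{1,2,+}_{t+,x}W(s,X_s)$ satisfies
\[
p\sigma_s=\zeta_s,\qquad0\le\dot A_s\le q+\HH(s,X_s,\hW_s,p,P,u_s).
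\]
\end{lemma}

\begin{proof}
The bounds in Theorem \ref{ito}(i) are summable along $\e=2^{-j}$. So the corresponding averages tend to zero for a.e.\ $(s,\omega)$. At such a point, a subsequence of $z\mapsto2^j[W(s,X_s+2^{-j}z)-\hW_s]$ converges uniformly on $O_1$ to a Lipschitz function $w$, with $w(0)=0$ and $w_z\sigma_s=\zeta_s$ in distributions. Hence $w(\sigma_s\xi)=\zeta_s\xi$ for small $\xi\in\R^d$. Any element of the superdifferential gives $w(z)\le pz$. Using both $\xi$ and $-\xi$, we get $p\sigma_s=\zeta_s$.

If $\psi$ is an integrable process, extended by zero, then $\ell^{-1}\int_s^{s+\ell}|\psi_r-\psi_s|\,dr\to0$ in $L^1(ds\otimes d\mathbb P)$ as $\ell\downarrow0$. Choose a sequence of values of $\ell$ along which these norms are summable for $\psi_s=b_s$, $a_s$ and $\dot A_s-f_s(\hW_s,\zeta_s)$. Put $\Delta X=X_{s+\ell}-X_s$. Along this sequence, for a.e.\ $s$, almost surely,
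\begin{gather*}
\E_s\Delta X=\ell b_s+o(\ell),\qquad\E_s[\Delta X\Delta X^\top]=2\ell a_s+o(\ell),\qquad\E_s|\Delta X|^4=O(\ell^2),\\
\E_s[\hW_{s+\ell}-\hW_s]\ge\ell\big(\dot A_s-f_s(\hW_s,\zeta_s)\big)+o(\ell).
\end{gather*}
The last line uses \eqref{IT} and $dA\ge\dot A\,ds$. Fix such $(s,\omega)$, an element $(q,p,P)$ and $\kappa>0$. Since $W$ has linear growth, there is a finite $C'$ such that, for all $z$ and $0\le\ell\le T-s$,
\[
W(s+\ell,X_s+z)-\hW_s\le q\ell+pz+\tfrac12z^\top Pz+\kappa(\ell+|z|^2)+C'(\ell^2+|z|^4).
\]
Integrate against the conditional law of $\Delta X$ given $\cF_s$ and divide by $\ell$. Letting $\ell\to0$ and then $\kappa\to0$, we obtain
\begin{equation}\label{drift}
\dot A_s-f_s(\hW_s,\zeta_s)\le q+pb_s+\tr[a_sP].
\end{equation}
Since $\zeta_s=p\sigma_s$, this is the claim.
\end{proof}

\begin{theorem}\label{jets}
Assume {\rm(H1)}, {\rm(H2)}, and either {\rm(R1)} or {\rm(R2)}. Let $u(\cdot)\in\cU_{t,T}$, and let $(q,p,P)$ be progressive with $(q_s,p_s,P_s)\in D^{1,2,+}_{t+,x}W(s,X_s)$ for a.e.\ $(s,\omega)$ such that $s<\tau$. If
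\[
\E\int_t^\tau\big[q_s+\HH(s,X_s,W(s,X_s),p_s,P_s,u_s)\big]ds\le0,
\]
then $u(\cdot)$ is optimal.
\end{theorem}

\begin{proof}
By \eqref{avg} and Theorem \ref{ito}(ii), $A$ is locally Lipschitz on $[t,\tau)$. So $A_\tau=\int_t^\tau\dot A_s\,ds$, and Lemma \ref{jetlem} gives $\E A_\tau\le0$. Now apply Lemma \ref{gap}.
\end{proof}

\begin{remark}\label{rem}
Besides (D1) and (D2), \cite[Theorem 4.1]{LHW} assumes that there is a square integrable triple in $D^{1,2,+}_{t+,x}W(s,X_s)$ for a.e.\ $s\in[t,T]$, with
\[
p_s\sigma_s=Z_s,\qquad\E\int_t^T\big[q_s+\HH(s,X_s,Y_s,p_s,P_s,u_s)\big]ds\le0.
\]
Under these assumptions, the proof of Lemma \ref{dens} shows that $\mu$ has a locally bounded density on $[0,T)\times\R^n$. Hence $A$ is absolutely continuous on $[t,T]$. By \eqref{IT}, \eqref{drift} and \eqref{RBSDE},
\[
\E\Phi(X_T)-W(t,x)\le-\E\int_t^Tf_s(Y_s,Z_s)\,ds=\E\Phi(X_T)-\E J-\E K_T.
\]
Since $J\ge W$, this forces $J=W$ and $K\equiv0$. Then \eqref{id} with $\theta=T$ gives $A\equiv0$, and $Y=\hW$ by uniqueness for BSDEs. By Lemma \ref{jetlem}, $q_s+\HH$ is nonnegative, so it vanishes a.e. The hypotheses of \cite[Theorem 4.1]{LHW} therefore imply those of Theorem \ref{jets}, and they can hold only when the reflection is inactive.
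\end{remark}

\section{Examples}

The first example shows that the range of exponents in Theorem \ref{main} is sharp. It also shows that Theorems \ref{feedback} and \ref{jets} need some assumption beyond (H1) and (H2). In both examples we use the representation of $Y_t$ as the value of an optimal stopping problem \cite[Proposition 2.3]{EKPPQ}.

\begin{example}\label{ex1}
Let $d=1$, $U=[0,1]$, $b=0$, $\sigma=ue_1$, $f=0$, $\Phi(x)=|x_1|$ and $h=\Phi+1$, where $e_1$ is the first coordinate vector of $\R^n$. Then
\[
J=\essinf_\theta\E_t\big[|X^1_\theta|+\one_{\{\theta<T\}}\big]\ge|x_1|,
\]
with equality for $u\equiv0$. Hence $W=|x_1|$, $\tau=T$ and
\[
\mu=u_s^2\,ds\,\delta_0(dy_1)\,dy_2\cdots dy_n.
\]
By Tanaka's formula, $A$ is the local time of $X^1$ at zero. We start from $(t,x)=(0,e_1)$.

(i) The control $u\equiv1$ is not optimal, because $\mathbb P(A_T>0)>0$. By Theorem \ref{ito}(iii), $\E\mu(\cT_\e(T))=O(\e^n)$. So $\E I_\gamma<\infty$ for $0<\gamma<n$, and (c) does not imply (a) for these exponents.

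(ii) Let $T_0$ be the first zero of $1+B$, and let $u_s=\one_{\{s<T_0\}}$. Then $X^1$ is a nonnegative martingale, so this control is optimal. On $\{T_0<T\}$, integration in $y_2,\dots,y_n$ gives, for some $c>0$,
\[
I_{n+1}\ge c\int_0^{T_0}(X^1_s)^{-2}\,\one_{\{X^1_s\le1/2\}}\,ds=\infty.
\]
Indeed, otherwise $\log X^1_s=\int_0^s(X^1_r)^{-1}dB_r-\frac12\int_0^s(X^1_r)^{-2}dr$ would have a finite limit at $T_0$. So (a) does not imply (c) for $\gamma\ge n+1$.

(iii) Let $n=1$ and $u\equiv1$. The triple $(0,\sgn X_s,0)$ belongs to $D^{1,2,+}_{t+,x}W(s,X_s)$ for a.e.\ $(s,\omega)$, and it satisfies $q+\HH=0$. So Theorem \ref{jets} is false if (R1) and (R2) are both dropped, even when $W$ does not depend on time.

(iv) Again let $n=1$. There is no Borel set $\mathcal G\subset[0,T]\times\R\times U$ such that, for all initial pairs, a control is optimal exactly when $(s,X_s,u_s)\in\mathcal G$ for a.e.\ $(s,\omega)$. To see this, note that Brownian motion started at $1$ and killed at $0$ has a positive density on $(0,\infty)$. The optimal control in (ii), and its counterpart started at $-1$, would force $(s,y,1)\in\mathcal G$ for a.e.\ $(s,y)$. Then $u\equiv1$ would be optimal, contrary to (i).
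\end{example}

In the second example the obstacle is active.

\begin{example}
Let $n=d=1$, $U=[-1,1]$, $b=u$, $\sigma=0$, $f=1$ and $\Phi(x)=h(s,x)=2|x|$. Then $J=\essinf_\theta\E_t[\theta-t+2|X_\theta|]$, so that
\[
W(s,x)=\min_{0\le r\le T-s}\{r+2(|x|-r)^+\}=\max\{|x|,\ 2|x|-(T-s)\}.
\]
Here $\cC=\{s<T,\ x\ne0\}$, condition (R2) holds, and $\cR=uW_x+|W_x|$. Hence $\UU(s,x)=\{-\sgn x\}$. By Theorem \ref{feedback}, a control is optimal exactly when it moves the state towards the origin at full speed, until the origin or the time $T$ is reached. Afterwards it is arbitrary.

If $0<x<T-t$, then $K\equiv0$ would give $J\ge T-t>W(t,x)$. So every optimal control has a nonzero reflection. If $x=T-t$, the optimal state runs along the convex kink $y=T-s$ of $W$, where the superdifferential is empty. In neither case does an optimal control satisfy the conditions of \cite[Theorem 4.1]{LHW}, whereas Theorem \ref{feedback} identifies all of them.
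\end{example}

\end{document}
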